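# Envelope Estimation as an Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-based estimation of an envelope requires minimizing a non-convex deviance over a Grassmann manifold, once for each candidate dimension. We propose a single matrix factorization in place of these optimizations. For $M>0$ and $U\ge0$, the equation $(I-iH)M(I+iH)=M+U$ has a unique Hermitian solution $H\ge0$, which is found from an eigenvalue problem. The real part of $H$ spans the $M$-envelope of $U$, and the eigenvalues of $H$ bound the minimum deviance $D_k$ from below in every dimension $k$. Suppose that $\rho=D_u/\min(1,D_{u-1})$ is below an absolute constant. We prove that the span of the leading $u$ eigenvectors of $\operatorname{Re}H$ is within $O(\rho)$ of every global minimizer, that its deviance is $\{1+O(\rho)\}D_u$, and that the lower bound is $\{1-O(\sqrt\rho)\}D_u$. The constants do not depend on dimensions, condition numbers or eigenvalue gaps. In normal linear regression with fixed parameters, the estimator at the true envelope dimension differs from the maximum likelihood estimator by $O_p(n^{-1})$ and is therefore asymptotically efficient.

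## 1 Introduction

An envelope is a subspace that holds all of the variation bearing on a parameter of interest. The variation outside it can be set aside, and when that variation is large the resulting estimator can be far more precise than least squares. Cook et al. (2010) developed this idea for the responses in a multivariate linear model, Su and Cook (2011) for a subset of the coefficients, Cook et al. (2013) for the predictors, and Cook and Zhang (2015) for general asymptotically normal estimators.

The price has been computational. Cook and Zhang (2016) showed that the main envelope likelihoods reduce to one objective function on a Grassmann manifold, determined by two matrices $M>0$ and $U\ge0$. Because full Grassmann (FG) optimization is slow and can stop at local minima, they proposed a 1D algorithm that extracts one direction at a time. Faster iterations followed (Cook et al. 2016; Cook and Zhang 2018), as did criteria for the dimension (Zhang and Mai 2018). Local iteration is still used in current applications (Chang et al. 2026).

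Partial least squares (Cook et al. 2013) and the selection of principal components (Zhang et al. 2023) avoid local minima, but they are not designed to reproduce the maximum likelihood estimator. A Newton step from a $\sqrt n$-consistent estimator does reproduce it asymptotically, at a fixed parameter value and one given dimension. That argument does not say how far the result is from the global optimum for the data at hand.

Reduced-rank regression has none of these difficulties. There, one eigenvalue problem gives the estimators and the likelihood ratio statistics for all ranks (Anderson 1951). In this article we construct a counterpart for envelopes. First, we define a Hermitian matrix $H$ whose real part spans the envelope. Its eigenvalues factor Wilks' statistic and give a lower bound on the FG objective function, for any data with $M>0$ and in every dimension. Second, we show that $H$ solves the FG problem to first order whenever the likelihood itself singles out a dimension $u$. By this we mean that the minimum deviance at $u$ is small relative to both one and the minimum deviance at $u-1$. This second result is deterministic and all of its constants are absolute. In particular, it does not deteriorate when $M$ is ill-conditioned, which is where envelopes can gain the most. The resulting estimators are nested and need no starting value or tuning constant.

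Section 2 reviews envelopes and their objective function. Section 3 introduces $H$, and Section 4 gives the algorithm, the main result and its statistical consequences. Section 5 contains a small illustration and Section 6 concludes. All proofs are in the Appendix.

We use the following notation. The transpose and conjugate transpose of $A$ are $A^T$ and $A^*$, and $\operatorname{Re}A$ and $\operatorname{Im}A$ are taken entry by entry. Inequalities between Hermitian matrices refer to the positive semi-definite order. We write $\|A\|$, $\|A\|_F$ and $\sigma_j(A)$ for the spectral norm, the Frobenius norm and the $j$-th largest singular value, and $\|x\|_A^2=x^*Ax$. The orthogonal projection onto $\operatorname{span}(A)$ is $P_A$. Sample covariance matrices $S_X$, $S_Y$ and the residual covariance matrix $S_{Y|X}$ have divisor $n$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

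## 2 Review of envelopes

### 2.1 Definition of an envelope

Throughout, $M>0$ and $U\ge0$ are real symmetric $d\times d$ matrices, and $N=M+U$. A subspace reduces $M$ if $M$ maps it into itself.

**Definition 1** (Cook et al. 2010). The envelope $\mathcal E_M(U)$ is the smallest subspace of $\mathbb R^d$ that reduces $M$ and contains $\operatorname{span}(U)$.

Equivalently, $\mathcal E_M(U)=\operatorname{span}(U,MU,\dots,M^{d-1}U)$. Its orthogonal complement is spanned by the eigenvectors of $M$ that lie in the null space of $U$.

The leading example is the linear model
$$Y_j=\alpha+\beta X_j+\varepsilon_j,\qquad j=1,\dots,n,\tag{2.1}$$
with $d$ responses, $p$ predictors and error covariance $\Sigma$. The response envelope is $\mathcal E_\Sigma(\beta\beta^T)$. It is estimated from $\widehat M=S_{Y|X}$ and $\widehat N=S_Y$, and $\beta$ is estimated by projecting $\widehat\beta_{\rm OLS}$ onto the result.

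### 2.2 The objective function and the deviance

Let $(\Gamma,\Gamma_0)$ be an orthogonal matrix with $\Gamma\in\mathbb R^{d\times k}$. The objective function of Cook and Zhang (2016) is
$$J(\Gamma)=\log\det(\Gamma^TM\Gamma)+\log\det(\Gamma^TN^{-1}\Gamma).$$
We add a constant and work with the *deviance*
$$D(\Gamma)=J(\Gamma)+\log\frac{\det N}{\det M}=\log\det(\Gamma_0^TN\Gamma_0)+\log\det(\Gamma_0^TM^{-1}\Gamma_0).\tag{2.2}$$
Let the subscripts 1 and 0 indicate blocks in the basis $(\Gamma,\Gamma_0)$, and put $\Xi=M_{11}^{-1/2}M_{10}M_{00}^{-1/2}$. Then
$$D(\Gamma)=-\log\det(I-\Xi^T\Xi)+\log\det(I+M_{00}^{-1}U_{00}).\tag{2.3}$$
Hence $D(\Gamma)\ge0$, with equality exactly when $\operatorname{span}(\Gamma)$ reduces $M$ and contains $\operatorname{span}(U)$.

We write $D_k$ for the global minimum of $D$ in dimension $k$, and $\Gamma_{\rm FG}$ for any global minimizer. Hats indicate quantities computed from estimators $\widehat M$ and $\widehat U$. In model (2.1) with normal errors, $\operatorname{span}(\widehat\Gamma_{\rm FG})$ is the maximum likelihood estimator of the envelope, and $n\widehat D_k$ is the likelihood ratio statistic for dimension $k$ against the unrestricted model.

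## 3 A matrix for estimating an envelope

### 3.1 The matrix and its properties

Many linear transformations carry the quadratic form $M$ to $N$. We look for one whose Hermitian part is the identity:
$$(I-iH)\,M\,(I+iH)=M+U,\qquad H=H^*.\tag{3.1}$$
When $d=1$ the non-negative solution is the signal-to-noise ratio $(U/M)^{1/2}$. In higher dimensions $H$ is generally complex.

**Proposition 1.** *Equation (3.1) has exactly one solution $H\ge0$. The real symmetric matrix $K=\operatorname{Re}H$ is positive semi-definite,*
$$\operatorname{span}(K)=\mathcal E_M(U),\qquad\text{and}\qquad\operatorname{rank}(H)=\dim\mathcal E_M(U).$$

From now on $H$ denotes this solution, and $h_1\ge\dots\ge h_d\ge0$ are its eigenvalues. The columns of $G_k$ are orthonormal eigenvectors of $K$ for its $k$ largest eigenvalues, and the columns of $G_{0k}$ are the remaining eigenvectors. Define
$$\Lambda_k=\sum_{j>k}\log(1+h_j^2).$$

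**Proposition 2.** *For all $M>0$, $U\ge0$ and $0\le k\le d$,*
$$\Lambda_k\le D_k\le D(G_k),\tag{3.2}$$
*with equality throughout when $k=0$.*

The case $k=0$ says that Wilks' statistic $\det M/\det N$ equals $\prod_j(1+h_j^2)^{-1}$. For other $k$, (3.2) places the unknown global minimum between two computable numbers. The lower bound can also be used to check the output of any other algorithm.

To see why (3.1) is relevant, consider declaring one unit vector $w$ immaterial. By (2.2) this costs $\log(w^TNw)+\log(w^TM^{-1}w)$, which is the 1D objective function with $M$ and $N$ interchanged. The cost is zero exactly when $w^TQ(\lambda)w$ has a real root, where
$$Q(\lambda)=N-2\lambda I+\lambda^2M^{-1}=U+(\lambda I-M)^2M^{-1}.\tag{3.3}$$
A sample typically has no direction of zero cost. Each nearly immaterial direction instead produces a tall peak in $Q(\lambda)^{-1}$. We show in Section A.1 that, when $\mathcal E_M(U)=\mathbb R^d$,
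$$K^{-1}=\frac1\pi\int_{-\infty}^{\infty}Q(\lambda)^{-1}\,d\lambda.\tag{3.4}$$
The integral collects all of these peaks at once, so there is no need to search for them.

### 3.2 Connections with previous work

Expanding (3.1) gives the algebraic Riccati equation
$$HMH+i(MH-HM)=U,\tag{3.5}$$
and several of our tools come from control theory. An envelope is the controllable subspace of the pair $(M,U)$. Singularity of (3.3) is a form of the controllability test of Hautus (1969). The extremal solutions of Riccati equations and the difference between them, here $2K$, were studied by Willems (1971); see also Lancaster and Rodman (1995). Identities such as (3.4) are standard in that theory. Gahinet and Laub (1992) related solutions of Riccati equations to the distance from a system to the nearest uncontrollable one, and theirs is the closest idea that we know.

Given this theory, Proposition 1 is short. To our knowledge, the relation of (3.1) to the envelope likelihood is new, and with it Propositions 2–5.

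## 4 A spectral algorithm

The matrix $H$ can be computed by the Schur method of Laub (1979). We state the algorithm for $\mathcal E_M(U)=\mathbb R^d$, the usual case for sample matrices. Otherwise it is applied within $\operatorname{span}(U,MU,\dots,M^{d-1}U)$, and $H$ is zero on the orthogonal complement.

> **Algorithm 1.** The spectral algorithm.
>
> 1. Form the real $2d\times2d$ matrix $\mathcal H=\begin{pmatrix}0&M\\-N&2M\end{pmatrix}$. Exactly $d$ of its eigenvalues have positive imaginary part.
> 2. Find a basis $\binom{X_1}{X_2}$, with $X_1,X_2\in\mathbb C^{d\times d}$, for the corresponding invariant subspace. Set $H=i(I-X_2X_1^{-1})$.
> 3. For every $k$, obtain $G_k$ from the eigenvectors of $\operatorname{Re}H$ and $\Lambda_k$ from the eigenvalues of $H$.

**Remark 1.** One Schur decomposition and two Hermitian eigenvalue problems, each with the usual $O(d^3)$ cost, serve for all dimensions. Since $G_k$ maximizes $\operatorname{trace}(\Gamma^TK\Gamma)$, extracting its columns one at a time gives the same answer as extracting them together.

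The next proposition is our main result. It makes no distributional assumption and applies to sample and population matrices alike.

**Proposition 3.** *There are absolute constants $\rho_0,c,C>0$ with the following property. Let $M>0$, $U\ge0$ and $1\le u<d$. Suppose that $D_{u-1}>0$ and*
$$\rho:=\frac{D_u}{\min(1,D_{u-1})}\le\rho_0.$$
*Then, for every global minimizer $\Gamma_{\rm FG}\in\mathbb R^{d\times u}$ of $J$,*

*(a) $\ \|P_{G_u}-P_{\Gamma_{\rm FG}}\|_F\le\|M^{-1/2}(P_{G_u}-P_{\Gamma_{\rm FG}})N^{1/2}\|_F\le C\rho$;*

*(b) $\ D_u\le D(G_u)\le(1+C\rho)D_u$;*

*(c) $\ (1-C\sqrt\rho)D_u\le\Lambda_u\le D_u$;*

*(d) $\ h_u^2\ge c\min(1,D_{u-1})$.*

**Remark 2.** The hypothesis can be assessed without Grassmann optimization. By (3.2), $\rho$ is at most the computable ratio $D(G_u)/\min(1,\Lambda_{u-1})$. Conversely, (b) and (d) show that this ratio is at most $C\rho$ when $\rho\le\rho_0$.

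The deviance is quadratic in the sampling error, so an estimator that is merely consistent at the right rate would be expected to lie about $\sqrt\rho$ from the FG estimator. Part (a) gives $\rho$, and this is the source of efficiency.

**Proposition 4.** *Fix $M>0$ and $U\ge0$. Let $\Gamma$ be a semi-orthogonal basis for $\mathcal E_M(U)$, of dimension $1\le u<d$. Suppose that $\widehat M=M+O_p(n^{-1/2})$, that $\widehat U\ge0$ converges in probability to $U$, and that $\Gamma_0^T\widehat U\Gamma_0=O_p(n^{-1})$. Then $P_{\widehat G_u}$ is $\sqrt n$-consistent for $P_\Gamma$, and*
$$P_{\widehat G_u}-P_{\widehat\Gamma_{\rm FG}}=O_p(n^{-1}),\qquad n\{\widehat D(\widehat G_u)-\widehat D_u\}=O_p(n^{-1}),\qquad n(\widehat D_u-\widehat\Lambda_u)=O_p(n^{-1/2}).$$
*If $a_n\to\infty$ and $a_n/n\to0$, the number of indices $j$ with $n\log(1+\widehat h_j^2)>a_n$ equals $u$ with probability tending to one.*

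The conditions on $\widehat U$ hold whenever $\widehat U=\widehat\beta\widehat A\widehat\beta^T$, where $\widehat\beta$ is $\sqrt n$-consistent and $\widehat A$ has a positive definite limit. Under the usual fourth-moment conditions this covers response, partial and predictor envelopes. It also covers the general construction of Cook and Zhang (2015).

In model (2.1), therefore, $P_{\widehat G_u}\widehat\beta_{\rm OLS}$ has the same limiting distribution as the FG estimator. With normal errors it is asymptotically efficient, and $n\widehat\Lambda_u$ shares the $\chi^2_{p(d-u)}$ limit of the likelihood ratio statistic (Cook et al. 2010). The choice $a_n=p\log n$ is BIC with $\widehat D_k$ replaced by $\widehat\Lambda_k$.

Because its constants are absolute, Proposition 3 also gives a finite-sample statement in which the dimensions may be large and the signal weak.

**Proposition 5.** *Assume model (2.1) with a fixed design, $S_X>0$, and independent $N(0,\Sigma)$ errors, $\Sigma>0$. Let $\Gamma$ be a semi-orthogonal basis for the response envelope, of dimension $1\le u<d$. Let $\delta=\min(1,D_{u-1})$ be computed from $M=\Sigma$ and $U=\beta S_X\beta^T$. There are absolute constants $c,C>0$ such that, if $t>0$ and*
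$$\tau:=\frac{(u+p)(d+t)}{n\delta}\le c,$$
*then with probability at least $1-3e^{-t}$ Proposition 3 applies to $(\widehat M,\widehat U)$ with $\rho\le C\tau$, and*
$$\|P_{\widehat G_u}-P_\Gamma\|_F\le C\sqrt\tau,\qquad\|P_{\widehat G_u}-P_{\widehat\Gamma_{\rm FG}}\|_F\le C\tau,$$
$$\|\Sigma^{-1/2}(P_{\widehat G_u}-P_{\widehat\Gamma_{\rm FG}})\widehat\beta_{\rm OLS}S_X^{1/2}\|_F\le C\tau.$$

The parameters enter only through $u$ and $\delta$, the population lack of fit of the best model with one dimension fewer. The bound on the distance to the global maximum likelihood estimator is the square of the bound on the estimation error.

## 5 A numerical illustration

The following example can be checked by hand. Let
$$M=\begin{pmatrix}1&0.06\\0.06&10\end{pmatrix},\qquad N=\begin{pmatrix}2.01053&0.30895626\\0.30895626&10.097489\end{pmatrix}.$$
Then (3.1) holds exactly with
$$H=\begin{pmatrix}1&0.027i\\-0.027i&0.1\end{pmatrix}.$$
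Thus $G_1=(1,0)^T$, $h_1=1.0008$, $h_2=0.0992$ and $D_0=0.704$. The three members of (3.2) at $k=1$ are
$$\Lambda_1=0.00979,\qquad D_1=0.00996,\qquad D(G_1)=0.01006.$$
The global minimizer is about $0.2$ degrees from $G_1$. The deviance has another local minimum near $(0,1)^T$, with value $0.69$. An iteration that stopped there would suggest that one dimension explains almost nothing.

## 6 Conclusion

The solution of (3.1) plays a role for envelopes similar to that of canonical correlations in reduced-rank regression. It always brackets the maximized likelihood. When $\rho$ is small it also reproduces the FG estimator and the likelihood ratio statistic to first order, uniformly over dimensions and covariance matrices.

The estimator is not exactly the FG estimator. When $\rho$ is not small, as will usually happen at a dimension other than the true one, we guarantee only (3.2). We have not optimized the constants in Proposition 3 or compared algorithms by simulation. In applications the width of (3.2), which involves no unspecified constants, is the natural measure of accuracy.

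## A Appendix: Proofs and Technical Details

Write $H=K+iS$, with $S$ real and skew-symmetric, and put
$$L=I+iH=(I-S)+iK,\qquad Z=ML.$$
Then $L+L^*=2I$ and $L^*ML=N$. The eigenvalues of $K$ are $\kappa_1\ge\dots\ge\kappa_d$, and we set $\kappa_{d+1}=0$.

### A.1 Proposition 1 and Algorithm 1

We use the following result (Lancaster and Rodman 1995, Theorem 9.1.1). Let $\mathcal R(X)=XFX-XA-A^*X-U$, where $F\ge0$, $U$ is Hermitian and the complex pair $(A,F)$ is stabilizable. If some Hermitian $X$ satisfies $\mathcal R(X)\le0$, then $\mathcal R(X)=0$ has a Hermitian solution that dominates every such $X$.

*Proof of Proposition 1.* Take $A=iM$ and $F=M$. The pair is stabilizable because $F$ is invertible, and $\mathcal R(X)=(I-iX)M(I+iX)-N$. Since $\mathcal R(0)\le0$, there is a solution $H\ge0$ of (3.1) such that
$$X=X^*\ \text{ and }\ (I-iX)M(I+iX)\le N\quad\Longrightarrow\quad X\le H.\tag{A1}$$
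Let $X\ge0$ be another solution, with ordered eigenvalues $x_j$. Then $X\le H$, so $0\le x_j\le h_j$. Taking determinants in (3.1) gives $\prod(1+x_j^2)=\prod(1+h_j^2)$. Hence $x_j=h_j$ for all $j$, so $\operatorname{trace}(H-X)=0$ and $X=H$.

Solving (3.1) within $\mathcal E_M(U)$ and extending by zero gives a positive semi-definite solution. By uniqueness, $H$ vanishes on $\mathcal E_M(U)^\perp$. Conversely, if $Hv=0$, then (3.5) gives $v^*Uv=0$, hence $Uv=0$, and then $HMv=0$. The null space of $H$ is thus invariant under $M$ and annihilated by $U$, so it is orthogonal to the envelope. Finally, $v^TKv=v^THv$ for real $v$, so $K\ge0$ and its null space is $\mathcal E_M(U)^\perp$. ∎

The imaginary part of $L^*ML=N$ says that $KM(I-S)$ is symmetric. Since $KZ=KM(I-S)+iKMK$, it follows that
$$KZ=Z^TK,\qquad KZ-Z^*K=2iKMK.\tag{A2}$$

Now assume $\mathcal E_M(U)=\mathbb R^d$, so that $K>0$. If $Zv=\lambda v$ with $v\ne0$, then (A2) gives $(\operatorname{Im}\lambda)\,v^*Kv=\|Kv\|_M^2>0$. Thus all eigenvalues of $Z$ have positive imaginary part. Also $LZ=(2I-L^*)Z=2Z-N$, which means that
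$$\mathcal H\binom IL=\binom ILZ.$$
As $\mathcal H$ is real, its other $d$ eigenvalues are the conjugates of those of $Z$. Therefore $X_2X_1^{-1}=L$, which justifies Algorithm 1.

Put $R=K^{-1}$. By (A2),
$$ZR-RZ^*=2iM.\tag{A3}$$
For real $\lambda$ we have $Q(\lambda)=(\lambda I-Z^*)M^{-1}(\lambda I-Z)$, so (A3) gives
$$(\lambda I-Z)^{-1}R-R(\lambda I-Z^*)^{-1}=2iQ(\lambda)^{-1}.$$
The principal value integrals of the two resolvents over the real line are $i\pi I$ and $-i\pi I$. This proves (3.4).

### A.2 Proposition 2

*Proof.* The case $k=0$ follows by taking determinants in (3.1), and $k=d$ is trivial. Otherwise take any $\Gamma\in\mathbb R^{d\times k}$ and use $(\Gamma,\Gamma_0)$ as coordinates. Define
$$M_1=M_{11},\qquad\Phi=M_{11}^{-1}M_{10},\qquad M_0=M_{00}-\Phi^TM_1\Phi,$$
$$N_0=N_{00},\qquad\Psi=N_{10}N_{00}^{-1},\qquad N_1=N_{11}-\Psi N_0\Psi^T.$$
Then $M=A_M^TA_M$ and $N=A_N^TA_N$, where
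$$A_M=\begin{pmatrix}M_1^{1/2}&M_1^{1/2}\Phi\\0&M_0^{1/2}\end{pmatrix},\qquad A_N=\begin{pmatrix}N_1^{1/2}&0\\N_0^{1/2}\Psi^T&N_0^{1/2}\end{pmatrix}.$$
By (3.1), the matrix $V=A_MLA_N^{-1}$ is unitary. Three of its blocks are
$$\begin{aligned}V_{00}&=M_0^{1/2}L_{00}N_0^{-1/2},\\V_{10}&=M_1^{1/2}(L_{10}+\Phi L_{00})N_0^{-1/2}=M_{11}^{-1/2}Z_{10}N_{00}^{-1/2},\\V_{01}&=M_0^{1/2}(L_{01}-L_{00}\Psi^T)N_1^{-1/2}.\end{aligned}\tag{A4}$$
By (2.2), $D(\Gamma)=\log\det N_0-\log\det M_0$. Taking determinants in $V_{00}^*V_{00}=I-V_{10}^*V_{10}$ gives the identity
$$D(\Gamma)=\log\det(I+H_{00}^2)-\log\det(I-V_{10}^*V_{10}).\tag{A5}$$
Hence $D(\Gamma)\ge\log\det(I+H_{00}^2)$. By Cauchy interlacing, the $j$-th largest eigenvalue of $H_{00}$ is at least $h_{k+j}\ge0$. So $D(\Gamma)\ge\Lambda_k$. The upper bound in (3.2) holds by the definition of $D_k$. ∎

We record two further inequalities:
$$\frac{\det M_{00}}{\det M_0}\le e^{D(\Gamma)},\qquad\frac{\det N_{11}}{\det N_1}=\det N_{00}\,\det\{(N^{-1})_{00}\}\le e^{D(\Gamma)}.\tag{A6}$$
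They follow from (2.2), using $M\le N$ and $N^{-1}\le M^{-1}$ respectively.

### A.3 Three lemmas

The first lemma passes from eigenvalues of $K$ to weighted singular values, without a loss from the condition number of $M$.

**Lemma A1.** *Let $1\le u\le d$ and $0<s\le1$. If $\kappa_u\ge s$ and $\kappa_{u+1}<s/3$, then $\sigma_u(M^{1/2}KN^{-1/2})\ge s/3$.*

*Proof.* By restricting to the envelope we may assume $K>0$. The matrix $W=M^{1/2}LN^{-1/2}$ is unitary. The symmetric unitary matrix $W^TW$ has commuting real and imaginary parts, so it equals $O_2e^{2i\Theta}O_2^T$ with $O_2$ real orthogonal and $\Theta=\operatorname{diag}(\theta_j)$ real. The matrix $O_1=WO_2e^{-i\Theta}$ is unitary and satisfies $O_1^TO_1=I$, so it is real. Separating the real and imaginary parts of $W=O_1e^{i\Theta}O_2^T$ gives
$$M^{1/2}KN^{-1/2}=O_1(\sin\Theta)O_2^T,\qquad M^{1/2}(I-S)N^{-1/2}=O_1(\cos\Theta)O_2^T.$$
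The singular values of interest are therefore $|\sin\theta_j|$. The numbers $\cot\theta_j$ are the eigenvalues of $K^{-1}(I-S)$, and hence of
$$K^{-1}-K^{-1/2}SK^{-1/2}.$$

Since $K\pm iS\ge0$, the second term has norm at most one. Multiply it by a parameter running from 0 to 1. By the Bauer–Fike theorem the eigenvalues stay in the closed unit discs centered at the points $1/\kappa_j$. For $j>u$ we have $1/\kappa_j>1/s+2$, so the first $u$ discs are disjoint from the others. By continuity they contain $u$ eigenvalues. For each of these,
$$1/|\sin\theta_j|\le1+|\cot\theta_j|\le2+1/s\le3/s.\qquad∎$$

The second lemma supplies a matrix to use in (A1) when no direction can be deleted cheaply.

**Lemma A2.** *Let $0<M\le N$ be real matrices of any order, and let $0<s\le1$. Suppose that $(w^TNw)(w^TM^{-1}w)\ge1+s^2$ for every real unit vector $w$. Then there is a Hermitian $X\ge csI$ with*
$$(I-iX)M(I+iX)\le(1-cs^2)N.$$

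*Proof.* The hypothesis excludes eigenvectors of $M$ in the null space of $U=N-M$, so (3.4) and (A3) apply. Minimizing over $\lambda$ gives
$$w^TQ(\lambda)w\ge w^TNw-(w^TM^{-1}w)^{-1}\ge\tfrac12s^2\,w^TMw.$$
Combining this with (3.3), we get $3Q(\lambda)\ge s^2M+(\lambda I-M)^2M^{-1}$. Invert this inequality and integrate in an eigenbasis of $M$. By (3.4), $R=K^{-1}\le(3/s)I$. Lemma A1, with $u$ equal to the order of $M$, now gives
$$\|Rx\|_N\le\gamma\|x\|_M\quad\text{for all complex }x,\qquad\gamma=9/s.$$

Equations (A3) and (3.5) can be rewritten as
$$i(MR-RM)=MHR+RHM-2M,\qquad MH=HML-iU.$$
Let $\|x\|_M=1$, $y=\|Hx\|_M$ and $z=\|x\|_U$. Since $\|LRx\|_M=\|Rx\|_N$ and $U\le N$, the second identity gives $|x^*MHRx|\le\gamma(y+z)$.

Set
$$X=\tfrac12H+aI+(a/\gamma)R,\qquad a=1/(24\gamma).$$
Then $X\ge aI$ and $\|Xx\|_M\le y/2+2a$. Using (3.5) and the first identity,
$$\begin{aligned}x^*\{i(MX-XM)+XMX\}x&\le\tfrac12(z^2-y^2)+2a(y+z)-2a/\gamma+(y/2+2a)^2\\&\le\tfrac34z^2+24a^2-2a/\gamma\\&=\tfrac34z^2-b,\end{aligned}$$
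where $b=1/(24\gamma^2)\le1/4$. Hence $(I-iX)M(I+iX)\le(1-b)M+\tfrac34U\le(1-b)N$. ∎

The third lemma locates $G_u$ near any subspace with small deviance. To prepare for it, let $\Gamma\in\mathbb R^{d\times u}$ satisfy $D(\Gamma)\le\epsilon^2$, where $\epsilon$ is below a small absolute constant. We use the notation of Section A.2 and put
$$\phi=M_1^{1/2}\Phi M_0^{-1/2},\qquad\psi=N_1^{-1/2}\Psi N_0^{1/2},\qquad\nu=\|V_{10}\|_F=\|V_{01}\|_F,\qquad\mu=\nu+\epsilon^2.$$
If $A\ge I$ and $\det A\le e^{\epsilon^2}$, then $\operatorname{trace}(A-I)\le e^{\epsilon^2}-1$. This applies to $M_0^{-1/2}N_0M_0^{-1/2}$ and, by (A6), to $I+\phi^T\phi$ and $I+\psi\psi^T$. Together with (A5), we obtain
$$M_0\le N_0\le e^{\epsilon^2}M_0,\qquad M_1\le N_{11}\le e^{\epsilon^2}N_1,\qquad\|\phi\|_F+\|\psi\|_F\le C\epsilon,\qquad\nu\le\epsilon.\tag{A7}$$
The factorizations of $M$ and $N$ then give
$$c\operatorname{diag}(M_1,M_0)\le M,\qquad c\operatorname{diag}(N_1,M_0)\le N\le C\operatorname{diag}(N_1,M_0).\tag{A8}$$

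For $u\times(d-u)$ matrices $X$ and square matrices $Y$ of order $d-u$, define
$$\begin{aligned}\|X\|_+&=\max\{\|N_1^{1/2}XM_0^{-1/2}\|_F,\ \|M_1^{-1/2}XM_0^{1/2}\|_F\},\\\|X\|_-&=\max\{\|M_1^{1/2}XM_0^{-1/2}\|_F,\ \|N_1^{-1/2}XM_0^{1/2}\|_F\},\\\|Y\|_0&=\max\{\|M_0^{1/2}YM_0^{-1/2}\|_F,\ \|M_0^{-1/2}YM_0^{1/2}\|_F\}.\end{aligned}$$
The norm $\|\cdot\|_0$ is submultiplicative. Inserting the weights and using (A7) and the Cauchy–Schwarz inequality gives
$$\begin{gathered}\|X\|_-\le C\|X\|_+,\qquad\|XY\|_\pm\le\|X\|_\pm\|Y\|_0,\qquad\|Y\|_F\le\|Y\|_0,\\\max\{\|X^*E\|_0,\ |\operatorname{trace}(X^*E)|\}\le\|X\|_-\|E\|_+.\end{gathered}\tag{A9}$$

Let $\widetilde H=M_0^{1/2}H_{00}M_0^{-1/2}$. Since $\|V_{00}\|\le1$, we have $L_{00}^*M_0L_{00}\le N_0$, so $\|I+i\widetilde H\|_F^2\le\operatorname{trace}(M_0^{-1}N_0)$. The trace of $\widetilde H$ is real, and therefore
$$\|H_{00}\|_0^2=\|\widetilde H\|_F^2\le e^{\epsilon^2}-1.\tag{A10}$$
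In particular, $\|K_{00}\|_0\le C\epsilon$ and $\|\operatorname{Im}V_{00}\|_F\le C\epsilon$.

By (A4),
$$M_1^{1/2}L_{10}N_0^{-1/2}=V_{10}-\phi V_{00},\qquad M_0^{1/2}L_{01}N_1^{-1/2}=V_{01}+V_{00}\psi^T.$$
Here $L_{10}=iH_{10}$ and $L_{01}=iH_{10}^*$. These two identities and their imaginary parts give
$$\|H_{10}\|_-\le C\epsilon,\qquad\|K_{10}\|_-\le C\mu.\tag{A11}$$
Finally, $L=A_M^{-1}VA_N$ gives
$$\widetilde V:=M_1^{1/2}L_{11}N_1^{-1/2}=V_{11}+V_{10}\psi^T-\phi V_{01}-\phi V_{00}\psi^T.$$
Since $V_{11}^*V_{11}=I-V_{01}^*V_{01}$, it follows that
$$\|\widetilde V-V_{11}\|\le C\epsilon^2,\qquad\sigma_u(\widetilde V)\ge1-C\epsilon^2.\tag{A12}$$

**Lemma A3.** *In this setting, suppose that $\kappa_u\ge s$, where $0<s\le1$, and that $\epsilon/s$ is below a sufficiently small absolute constant. Then*
$$\sigma_u(M_1^{1/2}K_{11}N_1^{-1/2})\ge s/4.\tag{A13}$$
*There is a real matrix $E$ with $\operatorname{span}(G_{0u})=\operatorname{span}\binom EI$, and*
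$$\|E\|_+\le C\mu/s,\qquad\|K_{11}E\|_-\le C\mu,\qquad\|M^{-1/2}(P_{G_u}-P_\Gamma)N^{1/2}\|_F\le C\mu/s.$$

*Proof.* Interlacing gives $\kappa_{u+1}\le\|K_{00}\|\le C\epsilon<s/3$. The matrix $\operatorname{Im}V=A_MKA_N^{-1}$ has the same singular values as $M^{1/2}KN^{-1/2}$, so $\sigma_u(\operatorname{Im}V)\ge s/3$ by Lemma A1. All blocks of $\operatorname{Im}V$ other than $\operatorname{Im}V_{11}$ have norm at most $C\epsilon$. Weyl's inequality and (A12) now give (A13). Consequently, $\|K_{11}^{-1}X\|_+\le(4/s)\|X\|_-$ for all $X$.

Consider the continuous map
$$E\mapsto K_{11}^{-1}\{E(K_{00}+K_{01}E)-K_{10}\}$$
on the real ball $\|E\|_+\le1$. By (A9)–(A11), $\|K_{00}+K_{01}E\|_0\le C\epsilon$ on this ball. The expression in braces thus has $\|\cdot\|_-$ norm at most $C(\epsilon\|E\|_++\mu)$. Since $\mu\le2\epsilon$, the map sends the ball into itself, and Brouwer's theorem gives a fixed point $E$. The same estimate shows that $\|E\|_+\le C\mu/s$ and $\|K_{11}E\|_-\le C\mu$.

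The fixed point equation says that
$$K\binom EI=\binom EIK_*,\qquad K_*=K_{00}+K_{01}E,\qquad\|K_*\|_0\le C\epsilon.\tag{A14}$$
So $\operatorname{span}\binom EI$ is an invariant subspace of $K$ of dimension $d-u$, on which all eigenvalues are smaller than $\kappa_u$. It must be $\operatorname{span}(G_{0u})$.

Let $F=(I+E^TE)^{-1}$. A Neumann series gives $\|F-I\|_0\le C\|E\|_+^2$, and hence $\|EF\|_+\le C\|E\|_+$. We have
$$P_\Gamma-P_{G_u}=\begin{pmatrix}EFE^T&EF\\FE^T&F-I\end{pmatrix}.$$
After multiplication by $\operatorname{diag}(M_1,M_0)^{-1/2}$ on the left and $\operatorname{diag}(N_1,M_0)^{1/2}$ on the right, each block has Frobenius norm at most $C\|E\|_+$. The last assertion follows from (A8). ∎

### A.4 Proposition 3

*Proof.* Take $\Gamma=\Gamma_{\rm FG}$, $\epsilon^2=D_u$ and $s^2=\min(1,D_{u-1})$, so that $\epsilon/s=\sqrt\rho$. We choose $\rho_0$ small enough for Section A.3 and for the finitely many requirements below.

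**Step 1: two consequences of optimality.** We can write
$$D(\Gamma)=\log\det(\Gamma^TM\Gamma)+\log\det(\Gamma_0^TN\Gamma_0)-\log\det M.$$
The bases $\binom I{-tE^T}$ and $\binom{tE}I$ are orthonormal up to terms of order $t^2$. Along them, the derivative of $D$ at $t=0$ is $2\operatorname{trace}\{E^T(\Psi-\Phi)\}$. It vanishes for all real $E$, so
$$\Phi=\Psi.\tag{A15}$$

Next, move a real unit vector $w$ from the first block into $\operatorname{span}(\Gamma_0)$. The Schur complements of the $00$ blocks in $N$ and $M^{-1}$ are $N_1$ and $M_1^{-1}$. Hence (2.2) increases by $\log(w^TN_1w)+\log(w^TM_1^{-1}w)$. The new deviance is at least $D_{u-1}$, so
$$(w^TN_1w)(w^TM_1^{-1}w)\ge e^{D_{u-1}-D_u}\ge1+s^2/2.\tag{A16}$$

**Step 2: proof of (d).** Since $N_{11}\ge N_1$ and $N_{11}\ge M_1$, (A16) allows us to apply Lemma A2 to the pair $(M_1,N_{11})$. Let $X\ge csI$ be the resulting matrix, and put
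$$X'=\begin{pmatrix}X&i\Phi\\-i\Phi^T&0\end{pmatrix}.$$
This matrix is Hermitian. By (A15), the off-diagonal blocks cancel in the product
$$A_M(I+iX')A_N^{-1}=\operatorname{diag}\{M_1^{1/2}(I+iX+\Phi\Phi^T)N_1^{-1/2},\ M_0^{1/2}N_0^{-1/2}\}.$$
The second block has norm at most one. In the first block,
$$M_1^{1/2}\Phi\Phi^TN_1^{-1/2}=\phi M_0^{1/2}N_0^{-1/2}\psi^T.$$
By Lemma A2 and (A7), the first block therefore has norm at most $(1-cs^2)^{1/2}e^{\epsilon^2/2}+C\epsilon^2\le1$. Hence (A1) gives $H\ge X'$, and so
$$H_{11}\ge csI,\qquad K_{11}\ge csI.\tag{A17}$$
By interlacing, $h_u\ge cs$ and $\kappa_u\ge cs$. This proves (d).

**Step 3: proof of (a).** We improve the bound $\nu\le\epsilon$ in (A7) to
$$\nu\le C\epsilon^2/s.\tag{A18}$$
Substituting (A4) and (A15) into $L_{10}+L_{01}^*=0$ gives
$$M_1^{-1/2}V_{10}N_0^{1/2}+N_1^{1/2}V_{01}^*M_0^{-1/2}=2i\Phi H_{00}.$$
Put $Y=V_{10}V_{00}^{-1}$, so that $\nu\le\|Y\|_F\le C\epsilon$. Unitarity gives $V_{01}^*=-V_{11}^*Y$, and (A4) gives $V_{10}N_0^{1/2}=YM_0^{1/2}(I+iH_{00})$. Multiply the last display by $M_1^{1/2}$ on the left and $M_0^{-1/2}$ on the right. The result is
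$$Y-W^*YM_0^{-1}=i(2\phi-Y)\widetilde H,\qquad W=V_{11}N_1^{1/2}M_1^{1/2}.\tag{A19}$$
The right side has Frobenius norm at most $C\epsilon^2$.

We claim that $\sigma_u(I-W/\omega)\ge cs$ for every $\omega>0$. For $v\in\mathbb C^u$, let $a=\|M_1^{-1/2}v\|$ and $b=\|N_1^{1/2}v\|/\omega$. By (A16) and the inequality of arithmetic and geometric means,
$$2\|v\|^2/\omega\le(1-cs^2)(a^2+b^2).$$
This holds first for real $v$, and then for complex $v$ by adding the inequalities for its real and imaginary parts. Since $\operatorname{Re}(v^*L_{11}v)=\|v\|^2$, (A12) gives
$$\|M_1^{-1/2}v-\widetilde VN_1^{1/2}v/\omega\|^2\ge a^2-2\|v\|^2/\omega+(1-C\epsilon^2)b^2\ge cs^2(a^2+b^2).$$
Replacing $\widetilde V$ by $V_{11}$ changes the norm on the left by at most $C\epsilon^2b$. Hence $\|(I-W/\omega)M_1^{-1/2}v\|\ge csa$, which proves the claim.

Apply (A19) to each vector in an orthonormal eigenbasis of $M_0$, use the claim, and add the squared norms. This gives $cs\|Y\|_F\le C\epsilon^2$, proving (A18).

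Thus $\mu\le C\epsilon^2/s$. Lemma A3, with $cs$ in place of $s$, gives the second inequality in (a), together with
$$\|E\|_+\le C\rho,\qquad\|K_{11}E\|_-\le C\epsilon.\tag{A20}$$
The first inequality in (a) holds for any real symmetric $A$, because
$$\|A\|_F^2=\operatorname{trace}\{(M^{-1/2}AM^{1/2})^2\}\le\|M^{-1/2}AM^{1/2}\|_F^2\le\|M^{-1/2}AN^{1/2}\|_F^2.\tag{A21}$$

**Step 4: proof of (c).** Let $\Delta=H_{01}H_{11}^{-1}H_{10}\ge0$. For $h\ge cs$,
$$\frac1h\le\frac Cs\cdot\frac{1+h}{1+h^2}=\frac Cs\operatorname{Re}\frac{1+i}{1+ih}.$$
Apply this to the eigenvalues of $H_{11}$, using (A17), and then use (A11) and (A12):
$$\operatorname{trace}\Delta\le\frac Cs\,|\operatorname{trace}(H_{01}L_{11}^{-1}H_{10})|\le\frac Cs\,\|\widetilde V^{-1}\|\,\|H_{10}\|_-^2\le\frac{C\epsilon^2}s.$$
By the Schur complement criterion,
$$H\ge\operatorname{diag}(\tfrac12H_{11},\ H_{00}-2\Delta).$$
The $d-u$ smallest eigenvalues on the right belong to the second block, by (A10) and (A17). Therefore $\sum_{j>u}h_j\ge\operatorname{trace}H_{00}-2\operatorname{trace}\Delta$.

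Let $m_1\ge\dots\ge m_{d-u}$ be the eigenvalues of $H_{00}$. Since $0\le h_{u+j}\le m_j\le C\epsilon$,
$$\log\det(I+H_{00}^2)-\Lambda_u\le\sum_j(m_j^2-h_{u+j}^2)\le C\epsilon\operatorname{trace}\Delta\le C\epsilon^3/s.$$
By (A18), $-\log\det(I-V_{10}^*V_{10})\le2\nu^2\le C\epsilon^4/s^2$. Now (A5) gives $D_u-\Lambda_u\le C\sqrt\rho\,\epsilon^2$, which proves (c).

**Step 5: proof of (b).** Let primes denote the quantities of Section A.2 computed in the basis $(G_u,G_{0u})$, and put $D'=D(G_u)$. In this basis $K$ is block diagonal, so (A2) gives $K'_{11}Z'_{10}=(Z'_{01})^TK'_{00}$. By (A4), $V'_{10}=T_1T_2^TT_3$, where
$$\begin{aligned}T_1&=(M'_{11})^{-1/2}(K'_{11})^{-1}(N'_{11})^{1/2},\\T_2&=(M'_{00})^{-1/2}Z'_{01}(N'_{11})^{-1/2},\\T_3&=(M'_{00})^{1/2}K'_{00}(N'_{00})^{-1/2}.\end{aligned}$$
We bound the three factors in turn.

The norm $\|T_1\|=\|T_1^T\|$ is the maximum of $\|v\|_N/\|Kv\|_M$ over $\operatorname{span}(G_u)$. In the original coordinates such a vector is $v=\binom I{-E^T}x$. By (A8) and (A20), $\|v\|_N\le C\|N_1^{1/2}x\|$. By (A8), (A11) and (A13),
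$$\|Kv\|_M\ge c\|M_1^{1/2}(K_{11}-K_{10}E^T)x\|\ge c(cs-\|K_{10}\|_-\|E\|_-)\|N_1^{1/2}x\|.$$
Hence $\|T_1\|\le C/s$.

For $T_2$, use $Z'=(A'_M)^TV'A'_N$ to write $T_2=a^TV'b$, where
$$a=\binom{a_1}{a_0}=A'_M\binom0I(M'_{00})^{-1/2},\qquad b=\binom{b_1}{b_0}=A'_N\binom I0(N'_{11})^{-1/2}.$$
Both $a$ and $b$ have orthonormal columns, so $\|T_2\|\le1$. By (A6), $\det(I-a_1^Ta_1)=\det(a_0^Ta_0)\ge e^{-D'}$, which implies $\|a_1\|_F^2\le D'$. In the same way $\|b_0\|_F^2\le D'$, and (A5) gives $\|V'_{01}\|_F^2=\|V'_{10}\|_F^2\le D'$. Since
$$T_2=a_1^T(V'b)_1+a_0^TV'_{01}b_1+a_0^TV'_{00}b_0,$$
we get $\|T_2\|_F\le3\sqrt{D'}$.

The norm $\|T_3\|$ is the maximum of $\|Kv\|_M/\|v\|_N$ over vectors $v=\binom EIx$. By (A8) and (A14),
$$\|Kv\|_M\le\|Kv\|_N\le C\|M_0^{1/2}K_*x\|\le C\epsilon\|M_0^{1/2}x\|\le C\epsilon\|v\|_N.$$
Hence $\|T_3\|\le C\epsilon$.

Together these bounds give $\|V'_{10}\|\le C\sqrt\rho\le1/2$ and $\|V'_{10}\|_F^2\le C\rho D'$. By (A5),
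$$D'\le\|H'_{00}\|_F^2+C\rho D'.\tag{A22}$$

Up to a rotation of its columns, $G_{0u}=\binom EI(I+E^TE)^{-1/2}$. Also $E^TH_{11}E\ge0$ has the same trace as $E^TK_{11}E$. Thus, by (A9), (A11) and (A20),
$$\|H'_{00}\|_F\le\|H_{00}\|_F+2\|H_{01}E\|_F+\operatorname{trace}(E^TK_{11}E)\le\|H_{00}\|_F+C\rho\epsilon.$$
By (A10) and $\epsilon^2\le\rho$, we have $\|H_{00}\|_F^2\le(1+\rho)\epsilon^2$. Substituting in (A22) gives $(1-C\rho)D'\le(1+C\rho)\epsilon^2$, which proves (b). ∎

### A.5 Proposition 4

*Proof.* At the true basis $\Gamma$ we have $\widehat\Xi=O_p(n^{-1/2})$ and $\widehat U_{00}=O_p(n^{-1})$. By (2.3),
$$\widehat D_u\le\widehat D(\Gamma)=O_p(n^{-1}).$$
On the compact set of semi-orthogonal $d\times(u-1)$ matrices, $D$ is positive and $\widehat D$ converges to it uniformly in probability. Thus $\widehat D_{u-1}\to D_{u-1}>0$ in probability, and the sample value of $\rho$ is $O_p(n^{-1})$. Parts (a)–(c) of Proposition 3 give the three displayed rates.

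By (A17), $\widehat h_u$ and $\widehat\kappa_u$ are bounded away from zero with probability tending to one. Lemma A3, applied at the true $\Gamma$ with $\mu\le2\widehat D(\Gamma)^{1/2}$, gives $\sqrt n$-consistency. Finally, $n\log(1+\widehat h_u^2)$ grows at rate $n$, whereas $n\log(1+\widehat h_{u+1}^2)\le n\widehat D_u=O_p(1)$. This proves the last assertion. ∎

### A.6 Proposition 5

*Proof.* Put $B=\beta S_X^{1/2}$ and $\widehat B=\widehat\beta_{\rm OLS}S_X^{1/2}$, so that $U=BB^T$ and $\widehat U=\widehat B\widehat B^T$. Then $n\|M^{-1/2}(\widehat B-B)\|_F^2$ has the $\chi^2_{dp}$ distribution, and $nM^{-1/2}\widehat MM^{-1/2}$ is standard Wishart on $m=n-p-1$ degrees of freedom. The condition on $\tau$ ensures that $m\ge d$.

We use two standard bounds. First, $\Pr(\chi_k^2>2k+3t)\le e^{-t}$ (Laurent and Massart 2000, Lemma 1). Second, all singular values of an $m\times d$ standard normal matrix lie within $\sqrt d+\sqrt{2t}$ of $\sqrt m$, with probability at least $1-2e^{-t}$ (Davidson and Szarek 2001, Theorem II.13). Hence, with probability at least $1-3e^{-t}$,
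$$\|M^{-1/2}(\widehat B-B)\|_F^2\le C\tau\delta,\qquad\eta:=\|M^{-1/2}\widehat MM^{-1/2}-I\|\le C\sqrt{\frac{d+t}n}+\frac{p+1}n.$$
Since $up\le n$, this gives $u\eta^2\le C\tau\delta$. In particular $M/2\le\widehat M\le2M$. We work on this event.

For a semi-orthogonal matrix $A$ with at most $u$ columns, take blocks in an orthogonal basis $(A,A_0)$ and define
$$f(A)=\|\Xi\|_F^2+\|M_{00}^{-1/2}A_0^TB\|_F^2.$$
Define $\widehat f(A)$ likewise from the sample. By (2.3),
$$D(A)\ge\log\{1+f(A)\},\qquad\text{and}\qquad D(A)\le2f(A)\ \text{ if }f(A)\le\tfrac12,\tag{A23}$$
and the same holds with hats.

The matrix $M_{11}^{-1/2}(\widehat M-M)_{10}M_{00}^{-1/2}$ has rank at most $u$ and norm at most $\eta$. Also $\|M_{00}^{-1/2}A_0^T(\widehat B-B)\|_F\le\|M^{-1/2}(\widehat B-B)\|_F$. Therefore, simultaneously for all such $A$,
$$\widehat f(A)\le Cf(A)+C\tau\delta,\qquad f(A)\le C\widehat f(A)+C\tau\delta.$$

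At the true basis $f(\Gamma)=0$, so $\widehat D_u\le\widehat D(\Gamma)\le C\tau\delta$. If $A$ has $u-1$ columns, then $D(A)\ge\delta$, and (A23) gives $f(A)\ge\delta/2$. For small $\tau$ it follows that $\widehat f(A)\ge c\delta$, and hence $\widehat D_{u-1}\ge c\delta$. Thus the sample value of $\rho$ is at most $C\tau$.

Proposition 3(a) gives both comparisons with $\widehat\Gamma_{\rm FG}$, since $\widehat B\widehat B^T\le\widehat N$ and $\Sigma^{-1}\le2\widehat M^{-1}$. By (A17), $\widehat\kappa_u\ge c\sqrt\delta$. Lemma A3 at the true $\Gamma$, with $\epsilon^2=C\tau\delta$, and (A21) then give $\|P_{\widehat G_u}-P_\Gamma\|_F\le C\sqrt\tau$. ∎
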